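\documentclass[10pt]{article}
\usepackage[top=2.5cm, bottom=2cm, inner=2.5cm, outer=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\q}{\bm{q}}
\newcommand{\rr}{\bm{r}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\bph}{\bm{\phi}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\xs}{\hat{\bm{x}}^{\star}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pj}{\mathbf{\Pi}}
\newcommand{\OJ}{\mathsf{J}}
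\newcommand{\reals}{\mathbb{R}}
\newcommand{\prox}{\mathsf{prox}}
\newcommand{\transp}{\mathsf{T}}
\newcommand{\AsE}{\mathrm{AE}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\minimize}{minimize}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\sf Optimization Filters with the Smallest Possible Noise Floor\\ for Stochastic Time-Varying Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to track the optimizer of a strongly convex composite program under distribution drift, given at each time a predicted gradient and one noisy sample. Simonetto and Massioni combine the two through a static gain, and bound the asymptotic error by means of a sufficient matrix inequality. We determine the exact noise floor of the problem, that is, the limit for vanishing drift of the minimax error over all causal filters. If the prediction and sample errors have first moments bounded by matrices $\Q$ and $\R$, and the samples are conditionally unbiased, the floor is $\mu^{-1}\min_{\K}\{\|(\I-\K)\Q\|+\frac12\|\K\R\|\}$, where $\mu$ is the strong convexity constant. It is the value of a small semidefinite program, and a filter with one proximal step per sample and an outlier gate attains it. For every choice of gain, the floor of the earlier filter can be twice the optimal one for isotropic errors, and larger by an arbitrary factor for anisotropic errors. We also find the exact floor for serially dependent data, for noise with higher moments, and for parameter-varying error models.
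\end{abstract}

\section{Introduction}

Decisions in energy systems, transportation, and robotics often have to follow the solution of a convex program whose data arrive as a noisy stream~\cite{survey}. With sampling times $t_k=kh$, the object to be tracked is
\begin{equation}\label{eq:problem}
\xs_k=\arg\min_{\x\in\reals^n}\;F_k(\x)+g(\x),\qquad F_k(\x):=\E_{\y\sim\mathcal{Y}_k}[f(\x;\y)],\qquad k\ge1,
\end{equation}
where $f$ is smooth and $\mu$-strongly convex in $\x$, the convex function $g$ encodes constraints or regularization, and the distributions $\mathcal{Y}_k$ are unknown. There are two sources of information on $\nabla F_k$. A predictor $\OJ_k(\x)$, built for instance from historical records, is available before time $t_k$. A sample $\y_k\sim\mathcal{Y}_k$ arrives at time $t_k$.

Simonetto and Massioni~\cite{SM} proposed to view the combination of these sources as a filter design problem. Their algorithm, TV-CONTRACT, takes $P$ proximal gradient steps with $\OJ_k$ to get a point $\w_k$, takes $C$ further steps with $\nabla_{\x}f(\cdot;\y_k)$ to get a point $\uu_k$, and returns
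\begin{equation}\label{eq:contract}
\x_k=(\I-\K)\w_k+\K\uu_k .
\end{equation}
Their main result~\cite[Theorem~2]{SM} selects the gain $\K$ from a dissipativity inequality. When the optimizer moves by at most $\Delta$ per step, it gives a bound of the form
\begin{equation}\label{eq:AE}
\AsE:=\limsup_{k\to\infty}\E\|\x_k-\xs_k\|\le\frac{\gamma_1\rho\Delta+\gamma_2}{1-\rho}.
\end{equation}
Faster sampling reduces $\Delta$, but not the term $\gamma_2/(1-\rho)$. This \emph{noise floor} is what finally limits the accuracy. The inequality of~\cite{SM} is only sufficient, and it concerns only the update~\eqref{eq:contract}, so it leaves open how low the floor can be.

We answer this question exactly. Let the matrices $\Q$ and $\R$ bound the errors of the predicted and the sampled gradients, in the sense of Section~\ref{sec:form}, and put
\begin{equation}\label{eq:Gamma}
\Gamma(c):=\min_{\K\in\reals^{n\times n}}\;\|(\I-\K)\Q\|+c\,\|\K\R\|,\qquad c\ge0 .
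\end{equation}
For conditionally unbiased samples with a bounded first moment, the lowest floor that any causal filter can guarantee is $\Gamma(1/2)/\mu$.

Two changes to~\eqref{eq:contract} are needed to reach it. First, the gain must act on the gradients, before the proximal operator. That operator mixes the directions in which a source is reliable with those in which it is not, and no later gain can separate them again. Second, the filter must respond nonlinearly to large innovations. Half of the first absolute moment of a centered scalar noise lies on each side of zero. An affine filter can be made to pay for both halves, whereas a filter that discards rare large innovations pays for only one.

\subsection{Contributions}

\begin{itemize}
\item We give a semidefinite program for the gain that is lossless. A filter with one proximal step per sample attains its value as $\Delta\to0$, and no causal filter does better, whatever its memory and computing power (Theorem~\ref{th:main}).
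\item We deduce the exact floor under the scalar error bounds $\tau$ (prediction) and $\sigma$ (sample) assumed in~\cite{SM}. It is $\min\{\tau,\sigma/2\}/\mu$ for independent samples and $\min\{\tau,\sigma\}/\mu$ under arbitrary dependence (Corollary~\ref{cor:scalar}).
\item We show that these floors cannot in general be reached by retuning TV-CONTRACT. Its true worst-case floor can be twice the optimum for scalar bounds, and arbitrarily many times the optimum for matrix bounds (Proposition~\ref{prop:limits} and Section~\ref{sec:example}).
\item We obtain the exact floor for noise with a moment of order $p\in(1,2]$ (Theorem~\ref{th:p}), and for linear parameter-varying (LPV) error models with no restriction on the rate of variation (Theorem~\ref{th:lpv}).
\end{itemize}
We do not optimize the coefficient of $\Delta$. When the drift dominates the noise, taking several steps per sample, as in~\cite{SM}, can give a smaller error than our one-step filter.

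\subsection{Related work}

The closest work is~\cite{SM}. From it we take the problem, the criterion~\eqref{eq:AE}, the use of first moments, and the idea of a Kalman-style matrix gain. It builds on the prediction-correction analysis of~\cite{BCS}. Syed, Dall'Anese, and Hu~\cite{SDH} solve in closed form the semidefinite programs that bound the error of given inexact online methods. Their bounds are the best that those programs provide for those methods, while ours are compared with all filters. Noise-free tracking bounds and their tightness are treated in~\cite{MBD}.

For a single unbiased oracle with variance $\sigma^2$, Cutler, Drusvyatskiy, and Harchaoui~\cite{CDH} show that the proximal stochastic gradient method has error $O((\Delta\sigma^2/\mu^2)^{1/3})$ for small $\Delta$. Maity et al.~\cite{Maity} exploit smoother drift when $g=0$. More recently, minimax lower bounds for nonstationary problems have appeared in~\cite{SHW} and, for correlated Gaussian noise, in~\cite{Khod}. Moments of order $p>1$ are handled in~\cite{Liu} for static problems and in~\cite{Agg} for dynamic regret. To our knowledge, none of these works treats the fusion of a biased predictor with the samples, or identifies the minimax floor.

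Several of our tools are classical. Problem~\eqref{eq:Gamma} is a finite-dimensional form of Stechkin's operator approximation problem~\cite{Stechkin}. The auxiliary duality statement that we prove for it parallels the optimality of linear recovery under two ellipsoidal constraints~\cite{MM,FL}, with constraints in expectation in place of hard ones. Covariance intersection~\cite{JU} addresses a similar fusion problem for second moments. Innovation gates are standard in target tracking~\cite{BF}. Hiding a mean in rare outliers goes back to~\cite{BS} and is the usual route to heavy-tailed lower bounds~\cite{DLLO}.

\medskip
{\bf Organization.} Section~\ref{sec:form} states the assumptions and Section~\ref{sec:filter} presents the filter. Section~\ref{sec:design} contains the gain design and the optimality results, which Section~\ref{sec:example} illustrates in closed form. The proofs are collected in the Appendix.

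{\bf Notation.} Vectors and matrices are boldfaced. The symbol $\|\cdot\|$ denotes the Euclidean norm or the spectral norm, and $\|\cdot\|_*$ the nuclear norm. We write $[a]_-=\max\{-a,0\}$ and $\prox_{\beta g}(\x)=\arg\min_{\vv}\{g(\vv)+\|\vv-\x\|^2/(2\beta)\}$.

\section{Problem formulation and assumptions}\label{sec:form}

Let $(\mathcal{F}_k)_{k\ge0}$ be a filtration such that $\y_k$ is $\mathcal{F}_k$-measurable and the map $\OJ_k$ is $\mathcal{F}_{k-1}$-measurable, and write $\E_{k-1}=\E[\,\cdot\mid\mathcal{F}_{k-1}]$. The filtration may contain variables that are never observed. The functions $F_k$ are deterministic and finite, with $\nabla F_k(\x)=\E[\nabla_{\x}f(\x;\y_k)]$. Our regularity conditions are those of~\cite{SM}.

\begin{assumption}\label{as:reg}
The function $g$ is closed, convex, and proper. For every $\y$, the function $f(\cdot;\y)$ is $\mu$-strongly convex and $L$-smooth. Every $\OJ_k$ is $\mu$-strongly monotone and $L$-Lipschitz. Finally, $\|\xs_{k+1}-\xs_k\|\le\Delta$ for all $k$. We set $\kappa=L/\mu$.
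\end{assumption}

\subsection{Errors of the gradient approximators}

In~\cite[Assumption~2]{SM}, the two sources are required to satisfy
\begin{equation}\label{eq:scalar}
\E\|\OJ_k(\xs_k)-\nabla F_k(\xs_k)\|\le\tau,\qquad \E\|\nabla_{\x}f(\x;\y_k)-\nabla F_k(\x)\|\le\sigma\quad\text{for all }\x .
\end{equation}
Directional information then enters through two tuning matrices, which describe the errors of the points $\w_k$ and $\uu_k$. To compare different algorithms, we attach the matrices to the gradients themselves.

\begin{assumption}\label{as:err}
For known matrices $\Q,\R\in\reals^{n\times n}$ and scalars $p\in[1,2]$, $\lambda\in[0,1]$, we have
\[
\OJ_k(\x)-\nabla F_k(\x)=\Q\,\q_k(\x),\qquad \nabla_{\x}f(\x;\y_k)-\nabla F_k(\x)=\R\,\rr_k(\x),
\]
where, for all $k$,
\begin{enumerate}
\item[(a)] $\E[\sup_{\x}\|\q_k(\x)\|]\le1$;
\item[(b)] $\E_{k-1}\|\rr_k(\x)\|^p\le1$ and $\|\E_{k-1}\rr_k(\x)\|\le\lambda$ for every $\mathcal{F}_{k-1}$-measurable $\x$.
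\end{enumerate}
\end{assumption}

The matrices may be singular and need not commute. The predictor may be biased and may depend on the past samples in any way. The case $p=1$ corresponds to~\eqref{eq:scalar}. The parameter $\lambda$ measures serial dependence: $\lambda=0$ holds when $\y_k$ is independent of $\mathcal{F}_{k-1}$, while for $\lambda=1$ the second condition in (b) follows from the first.

\begin{example}[Data entering linearly]\label{ex:linear}
Let $f(\x;\y)=f_0(\x)+\y^\transp\A\x$ and $\OJ_k(\x)=\nabla_{\x}f(\x;\tilde{\y}_k)$, where $\tilde{\y}_k$ is any forecast of the data. This covers the recurring example of~\cite{SM} and, up to a term independent of $\x$, its ride-hailing cost. The two errors are $\A^\transp(\tilde{\y}_k-\E\y_k)$ and $\A^\transp(\y_k-\E\y_k)$. They do not depend on $\x$, so the supremum in (a) costs nothing.
\end{example}

In general, (a) asks for more than a bound at $\xs_k$. Example~\ref{ex:uniform} in the Appendix shows that a matrix bound at $\xs_k$ alone would not suffice. A scalar bound there does suffice, and Corollary~\ref{cor:scalar} is proved directly under~\eqref{eq:scalar}.

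\subsection{The minimax error}

A \emph{filter} is any measurable, possibly randomized, rule that computes $\x_k$ from $(\OJ_j,\y_j)_{j\le k}$. It knows $f$, $g$, and the constants in the assumptions, but not the law of the data. There is no limit on its memory or computation. Its \emph{worst-case error} is the supremum of $\AsE$ over all instances that satisfy Assumptions~\ref{as:reg}--\ref{as:err}. We denote by $\mathcal{E}_p(\Delta)$ the infimum of the worst-case error over all filters, and we call $\lim_{\Delta\downarrow0}\mathcal{E}_p(\Delta)$ the \emph{noise floor}. We will show that it equals $\Gamma(c_\star)/\mu$, where
\begin{equation}\label{eq:cstar}
c_\star=\frac{1+\lambda}{2}\quad\text{if }p=1,\qquad c_\star=\lambda\quad\text{if }1<p\le2 .
\end{equation}

\section{A gated fusion filter}\label{sec:filter}

Algorithm~\ref{alg:fuse} evaluates both gradients at the current point, and corrects the predicted one by $\K$ times their difference. It then takes one proximal step, unless this correction exceeds a threshold $T$. In that case the sample is rejected, and the gate is suspended for the next $N$ samples. Setting $T=\infty$ switches the gate off.

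\begin{algorithm}[h]
\caption{A gated fusion filter (TV-FUSE)}\label{alg:fuse}
\begin{algorithmic}[1]
\Require Gain $\K$, step size $\beta$, threshold $T$, integer $N\ge1$. Initialize $\x_0=\mathbf{0}$ and the counter $\ell_0=0$.
\For{$k=1,2,\dots$}
\State Prediction: evaluate $\OJ_k(\x_{k-1})$
\State Receive $\y_k$ and form the innovation $\bnu_k=\K\big(\nabla_{\x}f(\x_{k-1};\y_k)-\OJ_k(\x_{k-1})\big)$
\If{$\|\bnu_k\|>T$ and $\ell_{k-1}=0$}
\State Reject: $\x_k=\x_{k-1}$, \quad $\ell_k=N$
\Else
\State Accept: $\x_k=\prox_{\beta g}\big(\x_{k-1}-\beta(\OJ_k(\x_{k-1})+\bnu_k)\big)$, \quad $\ell_k=\max\{\ell_{k-1}-1,0\}$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Each sample costs two gradient evaluations, one matrix-vector product, and at most one proximal step.

\begin{remark}[Role of the counter]
Assumption~\ref{as:err}(a) allows the predictor to be very wrong at all times on an event of small probability. On that event a plain gate could reject every sample while the optimizer drifts away. With the counter, at most one of any $N+1$ consecutive samples is rejected, along every sample path.
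\end{remark}

\begin{remark}[Feasibility]
From the first accepted sample on, the iterates lie in the domain of $g$ for every matrix $\K$. This need not hold for~\eqref{eq:contract}.
\end{remark}

\section{Duality and filter design}\label{sec:design}

\subsection{Filter design}

The number $\Gamma(c)$ in~\eqref{eq:Gamma} is the value of the semidefinite program
\begin{equation}\label{eq:sdp}
\minimize_{\K,\,s_1,\,s_2}\;\; s_1+c\,s_2\qquad\text{subject to}\qquad
\begin{bmatrix}s_1\I&(\I-\K)\Q\\ \star&s_1\I\end{bmatrix}\succeq0,\quad
\begin{bmatrix}s_2\I&\K\R\\ \star&s_2\I\end{bmatrix}\succeq0 .
\end{equation}
The minimum is attained: for $c=0$ by $\K=\I$, and for $c>0$ because it is the distance from a point to a subspace of a finite-dimensional normed space. As a minimum of nondecreasing affine functions, $\Gamma$ is concave and nondecreasing. Since $\Gamma(0)=0$, it follows that
\begin{equation}\label{eq:subadd}
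\Gamma(c+c')\le\Gamma(c)+\Gamma(c'),\qquad \Gamma(tc)\le t\,\Gamma(c)\quad(t\ge1).
\end{equation}
For $\Q=\tau\I$ and $\R=\sigma\I$, the inequality $\|\I-\K\|+\|\K\|\ge1$ gives $\Gamma(c)=\min\{\tau,c\sigma\}$. Our main result is the following.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:reg}--\ref{as:err} hold with $p=1$. Let $\K$ solve~\eqref{eq:sdp} for $c=c_\star=(1+\lambda)/2$, and write $\Gamma_\star=\Gamma(c_\star)$ and $S=\Gamma_\star+\|\K\Q\|+\|\K\R\|$.
\begin{enumerate}
\item[(i)] For every $\Delta\ge0$, every filter has worst-case error at least $\Gamma_\star/\mu$.
\item[(ii)] Suppose $\Gamma_\star>0$. For any integer $N\ge1$, Algorithm~\ref{alg:fuse} with $T=N^2S$ and $\beta=(L+2\mu N^3S/\Gamma_\star)^{-1}$ satisfies
\begin{equation}\label{eq:main}
\AsE\le\Big(1+\frac{13}{N}\Big)\frac{\Gamma_\star}{\mu}+4\Big(\kappa+\frac{2N^3S}{\Gamma_\star}\Big)\Delta .
\end{equation}
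\item[(iii)] With $T=\infty$, $\beta=2/(L+\mu)$, and any gain $\K'$, Algorithm~\ref{alg:fuse} satisfies
\begin{equation}\label{eq:ungated}
\AsE\le\frac{\|(\I-\K')\Q\|+\|\K'\R\|}{\mu}+\frac{\kappa-1}{2}\,\Delta .
\end{equation}
\end{enumerate}
Consequently, $\mathcal{E}_1(\Delta)=\Gamma_\star/\mu+O(\Delta^{1/4})$ as $\Delta\to0$, the other constants being fixed. If $\lambda=1$ or $\Gamma_\star=0$, the remainder is at most $(\kappa-1)\Delta/2$.
\end{theorem}

Thus a guarantee of the form~\eqref{eq:AE} is achievable for every constant term above $\Gamma_\star/\mu$, and for none below it. The design needs no Lyapunov matrix and no grid search over a contraction rate. Part (iii) is the usual recursion for inexact online gradient steps (see, e.g.,~\cite{SDH}), applied to the fused gradient. With $\K'=\K$, it shows that switching off the gate at most doubles the floor.

We next return to the hypotheses of~\cite{SM} as they are stated there.

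\begin{corollary}\label{cor:scalar}
Let Assumption~\ref{as:reg} hold, and replace Assumption~\ref{as:err} by~\eqref{eq:scalar}. Then the noise floor is $\min\{\tau,\sigma\}/\mu$. If, in addition, each $\y_k$ is required to be independent of $\mathcal{F}_{k-1}$, the noise floor is $\min\{\tau,\sigma/2\}/\mu$. Algorithm~\ref{alg:fuse} attains both.
\end{corollary}

\begin{remark}
For general $\Q$ and $\R$, the instances behind Theorem~\ref{th:main}(i) have samples that are independent given a hidden variable. When $\lambda=0$, their errors are martingale differences. The instances behind the second part of Corollary~\ref{cor:scalar} have independent samples.
\end{remark}

\subsection{Limits of the existing architectures}

The lower bounds use only the quadratic instances
\begin{equation}\label{eq:quad}
f(\x;\y)=\tfrac{\mu}{2}\|\x\|^2-\y^\transp\x,\qquad \OJ_k(\x)=\mu\x-\z ,
\end{equation}
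where $\z$ is $\mathcal{F}_0$-measurable. We call a filter \emph{affine} if, on these instances with $g=0$, each $\x_k$ is a deterministic affine function of $(\z,\y_1,\dots,\y_k)$. We call it \emph{post-proximal} if it accesses $\OJ_k$ and $\y_k$ only through the maps
\[
\x\mapsto\prox_{\alpha g}(\x-\alpha\OJ_k(\x)),\qquad \x\mapsto\prox_{\beta g}(\x-\beta\nabla_{\x}f(\x;\y_k)),\qquad \alpha,\beta>0 .
\]
TV-CONTRACT has both properties, for all $P$, $C$, step sizes, and gain sequences fixed in advance. The extended Kalman filter of~\cite{SM} with prescribed covariances is affine, and so is the stochastic gradient method with prescribed step sizes and momentum.

\begin{proposition}\label{prop:limits}
Let Assumptions~\ref{as:reg}--\ref{as:err} hold, with any $\Delta\ge0$.
\begin{enumerate}
\item[(a)] Every post-proximal filter has worst-case error at least $\min\{\|\Q\|,c_\star\|\R\|\}/(\sqrt2\,\mu)$.
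\item[(b)] If $p=1$, every affine filter has worst-case error at least $\Gamma(1)/\mu$, even for independent samples.
\end{enumerate}
\end{proposition}

By (a), a gain placed after the proximal operator improves on the isotropic floor $\min\{\|\Q\|,c_\star\|\R\|\}/\mu$ by at most a factor $\sqrt2$, even when $\Gamma(c_\star)=0$. By (b), under~\eqref{eq:scalar} with independent samples and $\tau\ge\sigma$, the floor of TV-CONTRACT is at least twice that of Algorithm~\ref{alg:fuse}. These are bounds on the true error, so no sharper analysis of~\eqref{eq:contract} can close the gaps.

\subsection{Higher moments}

When $p>1$, the unpredictable part of the noise can be averaged out, and no gate is needed. Averaging over $m$ samples multiplies that part by about $m^{1/p-1}$ and causes a lag of about $(m-1)\Delta$. Accordingly, for $\Delta>0$ define
\begin{equation}\label{eq:Rp}
\mathcal{R}_p(\Delta)=\min_{m\in\{1,2,\dots\}}\Big\{\frac{\Gamma(m^{1/p-1})}{\mu}+(m-1)\Delta\Big\}.
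\end{equation}

\begin{theorem}\label{th:p}
Let Assumptions~\ref{as:reg}--\ref{as:err} hold with $1<p\le2$ and $\Delta>0$. Then
\begin{equation}\label{eq:thp}
\max\Big\{\frac{\Gamma(\lambda)}{\mu},\frac{\mathcal{R}_p(\Delta)}{20}\Big\}\le\mathcal{E}_p(\Delta)\le\frac{\Gamma(\lambda)}{\mu}+4\,\mathcal{R}_p(\Delta)+\frac{\kappa-1}{2}\,\Delta .
\end{equation}
In particular, the noise floor is $\Gamma(\lambda)/\mu$. If $m$ attains~\eqref{eq:Rp}, the upper bound holds for Algorithm~\ref{alg:fuse} with $T=\infty$, $\beta=\min\{1/(\mu m),2/(L+\mu)\}$, and a gain that solves~\eqref{eq:sdp} for $c=\lambda+4m^{1/p-1}$.
\end{theorem}

Apart from the noise-free lag $(\kappa-1)\Delta/2$, the two sides of~\eqref{eq:thp} agree up to an absolute constant, in every dimension and for all $\Q$, $\R$, $\lambda$, and $\Delta$. For $\Q=\tau\I$ and $\R=\sigma\I$, the quantity $\mathcal{R}_p(\Delta)$ is of order
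\[
\min\Big\{\frac{\tau}{\mu},\ \frac{\sigma}{\mu},\ \Big(\frac{\sigma}{\mu}\Big)^{\frac{p}{2p-1}}\Delta^{\frac{p-1}{2p-1}}\Big\}.
\]
The last term is the usual balance between lag and mean estimation error, and for $p=2$ it is the rate of~\cite{CDH}. What Theorem~\ref{th:p} adds is the joint dependence on the predictor, the directions of the errors, and the serial dependence.

\subsection{LPV filter design}

In~\cite[Theorems~3--4]{SM}, the prediction error depends on a scheduling parameter. The resulting conditions involve a bound on the rate of that parameter and a parameter-dependent Lyapunov matrix, and they are handled by gridding or sums of squares. For the floor, freezing the parameter turns out to be exact.

\begin{theorem}\label{th:lpv}
Let $\Q(\vartheta)$ and $\R(\vartheta)$ be continuous on $[0,1]$, and let $\Gamma_\vartheta$ be the corresponding function~\eqref{eq:Gamma}. Let Assumption~\ref{as:reg} hold, and let Assumption~\ref{as:err} hold at time $k$ with $\Q(\vartheta_k)$ and $\R(\vartheta_k)$. Here $(\vartheta_k)$ is an arbitrary deterministic sequence, which is part of the instance, and $\vartheta_k$ is revealed at time $k$. Then, for every $p\in[1,2]$, the noise floor is $\sup_{\vartheta}\Gamma_\vartheta(c_\star)/\mu$. It is attained by Algorithm~\ref{alg:fuse} with a gain that depends only on $\vartheta_k$.
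\end{theorem}

\section{A worked example}\label{sec:example}

Take $n=2$, $\mu=1$, $p=1$, and $\lambda=0$. Suppose that the samples are accurate in the first coordinate and the predictor is accurate in the second:
\[
\Q=\diag(1,\varepsilon),\qquad \R=\diag(\varepsilon,1),\qquad 0<\varepsilon\le\tfrac12 .
\]
For any $\K$, put $s_1=\|(\I-\K)\Q\|$ and $s_2=\|\K\R\|$. Applying $\I=(\I-\K)+\K$ to the two coordinate vectors gives $\varepsilon s_1+s_2\ge\varepsilon$ and $s_1+\varepsilon s_2\ge\varepsilon$. For $c\in[\frac12,1]$, add these inequalities with the weights $(c-\varepsilon)/(1-\varepsilon^2)$ and $(1-c\varepsilon)/(1-\varepsilon^2)$. The result is $s_1+cs_2\ge(1+c)\varepsilon/(1+\varepsilon)$. Equality holds for $\K=\diag(1,\varepsilon)/(1+\varepsilon)$, so
\[
\Gamma(c)=\frac{(1+c)\,\varepsilon}{1+\varepsilon},\qquad \tfrac12\le c\le1 .
\]
Table~\ref{tab:floors} lists the resulting floors. The ratio between TV-CONTRACT and the optimum is at least $1/(3\sqrt2\,\varepsilon)$, which is unbounded as $\varepsilon\to0$.

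\begin{table}[h]\centering
\caption{Worst-case noise floors, evaluated from Theorem~\ref{th:main} and Proposition~\ref{prop:limits}.}\label{tab:floors}
\begin{tabular}{lccc}
\toprule
Error model & TV-CONTRACT, any gain & Best affine filter & Algorithm~\ref{alg:fuse} (minimax)\\
\midrule
$\Q=\R=\I$ & $\ge1$ & $1$ & $0.5$\\
$\varepsilon=0.1$ & $\ge0.353$ & $0.182$ & $0.136$\\
$\varepsilon=0.01$ & $\ge0.353$ & $0.0198$ & $0.0149$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

The lowest noise floor that can be guaranteed from a gradient predictor and a stream of samples is the value of the semidefinite program~\eqref{eq:sdp}, divided by $\mu$. The tails and the serial dependence of the data enter only through the weight $c_\star$. Attaining the floor requires in general a gain that acts before the proximal operator and, under first moments, a nonlinear response to outliers. We do not know whether the remainder $O(\Delta^{1/4})$ in Theorem~\ref{th:main} can be reduced to $O(\Delta)$. The exact floor for independent samples with general matrices $\Q$ and $\R$ and $p=1$ also remains open.

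\appendix
\section{Proofs}

In the lower bounds, unless stated otherwise, $\delta\in(0,\frac12)$ and $B_0,B_1,\dots$ are independent Bernoulli variables with means $\epsilon_k=\delta2^{-k}$. With probability at least $1-\delta$, we have $B_k=0$ for all $k\ge1$.

\subsection{An additional example}

\begin{example}[A matrix bound at the optimizer does not suffice]\label{ex:uniform}
Let $p=1$, $g=0$, $\Q=\diag(0,1)$, and $\R=\diag(1,0)$, so that $\Gamma\equiv0$. Take $\mu=2-\sqrt2$, $L=2+\sqrt2$, and
\[
f(\x;\y)=\tfrac12\x^\transp\begin{bmatrix}3&1\\1&1\end{bmatrix}\x-\y^\transp\x,\qquad
\OJ_k(\x)=\begin{bmatrix}1&1\\1&3\end{bmatrix}\x,\qquad
\y_k=\pm\frac{B_k}{2\epsilon_k}\begin{bmatrix}1\\0\end{bmatrix}.
\]
The two signs give two instances, with $\xs_k=\pm\frac14(1,-1)^\transp$. Both satisfy Assumption~\ref{as:err}(b). The prediction error at the optimizer is $\mp(0,\frac12)^\transp$, so (a) holds at that point. With probability at least $1-\delta$, the two instances generate the same observations forever. Letting $\delta\to0$, we see that every filter has worst-case error at least $\sqrt2/4$ on this family.
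\end{example}

\subsection{Supporting results for Theorem~\ref{th:main}}

The first lemma produces errors that can be attributed to either source.

\begin{lemma}\label{lem:dual}
Suppose $\Gamma(c)>0$. There are $D\le n$ pairs of vectors $(\q_i,\rr_i)$ with $\bb_i:=\Q\q_i=c\R\rr_i\ne\mathbf{0}$ and
\[
\sum_i\|\q_i\|\le1,\qquad\sum_i\|\rr_i\|\le1,\qquad\sum_i\|\bb_i\|=\Gamma(c).
\]
\end{lemma}

\begin{proof}
Equip pairs of matrices with the norm $\|\A_1\|+\|\A_2\|$. Then $\Gamma(c)$ is the distance from $(\Q,\mathbf{0})$ to the subspace $\{(\K\Q,-c\K\R):\K\in\reals^{n\times n}\}$. By the Hahn--Banach theorem, some functional $\tr(\A_1\X)+\tr(\A_2\Y)$ of norm at most one vanishes on the subspace and equals $\Gamma(c)$ at $(\Q,\mathbf{0})$. This means that
\[
\|\X\|_*\le1,\qquad\|\Y\|_*\le1,\qquad\Q\X=c\R\Y,\qquad\tr(\Q\X)=\Gamma(c).
\]
Take polar decompositions $\X=\mathbf{U}_1\mathbf{P}_1$ and $\Y=\mathbf{U}_2\mathbf{P}_2$, with $\mathbf{U}_j$ orthogonal, $\mathbf{P}_j\succeq0$, and $\tr\mathbf{P}_j\le1$. Let $\mathbf{P}=\mathbf{P}_1+\mathbf{P}_2$, whose range contains the ranges of $\mathbf{P}_1$ and $\mathbf{P}_2$. On this range, the two symmetric maps $\mathbf{P}^{-1/2}\mathbf{P}_j\mathbf{P}^{-1/2}$ sum to the identity, so they share an orthonormal eigenbasis. Multiply that basis by $\mathbf{P}^{1/2}$ and normalize. This gives linearly independent unit vectors $\vv_i$ with
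\[
\mathbf{P}_j=\sum_i\alpha_{ji}\vv_i\vv_i^\transp,\qquad\alpha_{ji}\ge0,\qquad\sum_i\alpha_{ji}=\tr\mathbf{P}_j\le1\qquad(j=1,2).
\]
Set $\q_i=\alpha_{1i}\mathbf{U}_1\vv_i$ and $\rr_i=\alpha_{2i}\mathbf{U}_2\vv_i$. The two norm bounds hold, and $\X=\sum_i\q_i\vv_i^\transp$, $\Y=\sum_i\rr_i\vv_i^\transp$. By linear independence, $\Q\X=c\R\Y$ forces $\Q\q_i=c\R\rr_i$ for every $i$. Moreover,
\[
\Gamma(c)=\tr(\Q\X)=\sum_i\vv_i^\transp\bb_i\le\sum_i\|\bb_i\| .
\]
The reverse inequality follows from $\bb_i=(\I-\K)\Q\q_i+c\K\R\rr_i$ with an optimal $\K$. Finally, discard the indices with $\bb_i=\mathbf{0}$.
\end{proof}

The second lemma turns such errors into instances that a filter cannot tell apart.

\begin{lemma}\label{lem:hide}
Let $g$ be the indicator function of a subspace with orthogonal projector $\Pj$. Let $\pi_1,\dots,\pi_D$ be probabilities summing to one, and let $(\q_i,\rr_i)$ satisfy
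\[
\sum_i\pi_i\|\q_i\|\le1,\qquad\|\rr_i\|\le1,\qquad\bb_i:=\Pj\Q\q_i=c_\star\Pj\R\rr_i .
\]
Consider a filter that, on the instances~\eqref{eq:quad} with this $g$, uses the observations only through $\Pj\z$ and the $\Pj\y_k$. For every $\Delta\ge0$, its worst-case error is at least $\mu^{-1}\sum_i\pi_i\|\bb_i\|$. If $D=1$ and $\lambda=0$, instances with independent samples suffice.
\end{lemma}

\begin{proof}
Put $\psi_k=c_\star-(1-c_\star)B_k/\epsilon_k$ if $p=1$, and $\psi_k=c_\star$ if $p>1$. By~\eqref{eq:cstar}, in both cases $\E\psi_k=\lambda$ and $\E|\psi_k|^p\le1$. The event $\Omega=\{\psi_k=c_\star\text{ for all }k\ge1\}$ has probability at least $1-\delta$.

For $\bth$ in the subspace, define an instance as follows. Draw an index $i$ with law $\pi$ and a uniform sign $s$, independently of each other and of the $\psi_k$. Let $\mathcal{F}_k$ be generated by $i,s,\psi_1,\dots,\psi_k$, and set
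\[
\z=\bth+s\,\Q\q_i,\qquad\y_k=\bth+s\,\psi_k\R\rr_i .
\]
Then $\E\y_k=\bth$, so $\xs_k=\bth/\mu$ for all $k$. The gradient errors are $-s\Q\q_i$ and $-s\psi_k\R\rr_i$, so both assumptions hold. On $\Omega$, all projected observations equal $\bth+s\bb_i$.

Let $X_k(\w)$ be $\mu$ times the output of the filter at time $k$ when all projected observations equal $\w$. Fix an integer $G\ge3$, and consider the finitely many instances $\bth_j=\sum_ij_i\bb_i$, indexed by $j\in\{1,\dots,G\}^D$. Write $\E^j$ for the expectation in instance $j$. Since $\Omega$ is independent of $(i,s)$ and of the randomness of the filter,
\[
\mu\sum_j\E^{j}\|\x_k-\xs_k\|\ge(1-\delta)\sum_i\frac{\pi_i}{2}\sum_j\sum_{s=\pm1}\E\|X_k(\bth_j+s\bb_i)-\bth_j\| .
\]
Fix $i$. For each grid index $l$ with $2\le l_i\le G-1$, the inner double sum contains the two terms $\E\|X_k(\bth_l)-(\bth_l\pm\bb_i)\|$. They add up to at least $2\|\bb_i\|$, and different $l$ use different terms. There are $(G-2)G^{D-1}$ such indices. Hence, at each time $k$, one of the $G^D$ instances has expected error at least
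\[
(1-\delta)(1-2/G)\,\mu^{-1}\sum_i\pi_i\|\bb_i\| .
\]
Some instance does so for infinitely many $k$. Now let $G\to\infty$ and $\delta\to0$.

If $D=1$ and $\lambda=0$, make the sign $s$ deterministic and take $\bth=-s\bb_1$. The samples are now independent, and still $\E\y_k=\bth$. On $\Omega$, all projected observations vanish for both signs. The two expected errors therefore sum to at least $2(1-\delta)\|\bb_1\|/\mu$ at every time.
\end{proof}

For the upper bounds we use three standard facts~\cite{RB}. The map $\prox_{\beta g}$ is nonexpansive. The optimizer satisfies $\xs_k=\prox_{\beta g}(\xs_k-\beta\nabla F_k(\xs_k))$. For $0<\beta\le2/(L+\mu)$, a gradient step on a $\mu$-strongly convex and $L$-smooth function is Lipschitz with constant $\rho:=1-\beta\mu$.

For the iterates of Algorithm~\ref{alg:fuse}, put $\xs_0=\xs_1$ and $e_k=\|\x_k-\xs_k\|$, and define
\begin{align*}
\bze_k&=(\I-\K)\big(\OJ_k(\x_{k-1})-\nabla F_k(\x_{k-1})\big),&
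\bph_k&=\K\big(\OJ_k(\x_{k-1})-\nabla F_k(\x_{k-1})\big),\\
\bxi_k&=\K\big(\nabla_{\x}f(\x_{k-1};\y_k)-\nabla F_k(\x_{k-1})\big).
\end{align*}
The vectors $\bze_k$ and $\bph_k$ are $\mathcal{F}_{k-1}$-measurable, and
\begin{equation}\label{eq:split}
\bnu_k=\bxi_k-\bph_k,\qquad\OJ_k(\x_{k-1})+\bnu_k=\nabla F_k(\x_{k-1})+\bze_k+\bxi_k .
\end{equation}

\begin{lemma}\label{lem:step}
Let $\beta\le2/(L+\mu)$. Suppose that $e_{k-1}\le M+W$, where $M,W\ge0$ are $\mathcal{F}_{k-1}$-measurable. There is an $\mathcal{F}_{k-1}$-measurable vector $\w_k$ with $\|\w_k\|\le\rho W$ such that, whenever sample $k$ is accepted,
\[
e_k\le\rho(M+\Delta)+\beta\|\bze_k\|+\|\w_k-\beta\bxi_k\| .
\]
Whenever it is rejected, $e_k\le M+W+\Delta$.
\end{lemma}

\begin{proof}
Let $\vv_k=\x_{k-1}-\xs_k-\beta(\nabla F_k(\x_{k-1})-\nabla F_k(\xs_k))$, so that $\|\vv_k\|\le\rho(M+W+\Delta)$. Let $\w_k$ be the projection of $\vv_k$ onto the centered ball of radius $\rho W$. Then $\|\vv_k-\w_k\|\le\rho(M+\Delta)$. On acceptance, \eqref{eq:split} and nonexpansiveness give $e_k\le\|\vv_k-\beta\bze_k-\beta\bxi_k\|$, and the triangle inequality yields the claim. On rejection, $\x_k=\x_{k-1}$.
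\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{ap:main}

{\bf Part (i).} We may assume $\Gamma_\star>0$. Take the vectors of Lemma~\ref{lem:dual} for $c=c_\star$, and put $\pi_i=\|\rr_i\|/\sum_j\|\rr_j\|\ge\|\rr_i\|>0$. The pairs $(\q_i/\pi_i,\rr_i/\pi_i)$ satisfy the hypotheses of Lemma~\ref{lem:hide} with $\Pj=\I$, for which that lemma applies to every filter. The resulting bound is $\mu^{-1}\sum_i\|\bb_i\|=\Gamma_\star/\mu$.

\medskip\noindent
{\bf Part (ii).} Put $a=\|(\I-\K)\Q\|$ and $b=c_\star\|\K\R\|$, so that $a+b=\Gamma_\star\le S$. For every $\mathcal{F}_{k-1}$-measurable unit vector $\uu$, Assumption~\ref{as:err} gives
\begin{equation}\label{eq:moments}
\E\|\bze_k\|\le a,\qquad\E_{k-1}\|\bxi_k\|\le2b,\qquad\E_{k-1}[\uu^\transp\bxi_k]_-\le b,\qquad\E\|\bxi_k\|+\E\|\bph_k\|\le S .
\end{equation}
The second bound uses $c_\star\ge\frac12$, and the third uses $[t]_-=(|t|-t)/2$. The rest of the proof uses Assumption~\ref{as:err} only through~\eqref{eq:moments}.

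\emph{Step 1: weights that absorb the rejections.} We have $\beta\le1/L$ and $\beta\mu\le1/(N+1)$. Define
\[
\bar\rho=\rho^{N/(N+1)},\qquad\omega_k=\rho^{\ell_k/(N+1)}\in[\rho,1].
\]
Since $(1-\beta\mu)^t\le1-t\beta\mu$ for $t\in[0,1]$,
\begin{equation}\label{eq:rho}
\frac1\rho\le1+\frac1N,\qquad\frac{1}{1-\bar\rho}\le\Big(1+\frac1N\Big)\frac{1}{\beta\mu}.
\end{equation}
A rejection moves the counter from $0$ to $N$, and an acceptance lowers it by at most one. Therefore
\begin{equation}\label{eq:weights}
\omega_k=\bar\rho\,\omega_{k-1}\ \text{ on rejection},\qquad\rho\,\omega_k\le\bar\rho\,\omega_{k-1}\ \text{ on acceptance}.
\end{equation}
If $\ell_{k-1}>0$, then $\|\bnu_j\|>T$ at one of the $N$ times $j$ that precede $k$. By~\eqref{eq:split} and~\eqref{eq:moments}, $\E\|\bnu_j\|\le S$. Markov's inequality then gives
\begin{equation}\label{eq:suspended}
\Pr(\ell_{k-1}>0)\le NS/T=1/N .
\end{equation}

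\emph{Step 2: splitting the error.} We construct nonnegative adapted processes with $e_k\le M_k+W_k$. The first will be bounded in mean and the second in mean square. Start with $M_0=e_0$ and $W_0=0$. Let $\w_k$ be given by Lemma~\ref{lem:step} for $(M_{k-1},W_{k-1})$, and define
\[
(M_k,W_k)=\begin{cases}
\big(M_{k-1}+\Delta,\ \ W_{k-1}\big)&\text{on rejection},\\[2pt]
\big(\rho(M_{k-1}+\Delta)+\beta\|\bze_k\|+\beta\|\bxi_k\|,\ \ \rho W_{k-1}\big)&\text{on acceptance with }\ell_{k-1}>0,\\[2pt]
\big(\rho(M_{k-1}+\Delta)+\beta\|\bze_k\|,\ \ \|\w_k-\beta\bxi_k\|\big)&\text{on acceptance with }\ell_{k-1}=0 .
\end{cases}
\]
By Lemma~\ref{lem:step} and induction, $e_k\le M_k+W_k$. Put $Z_k=\omega_kW_k$, $\bar Z_k=(\E Z_k^2)^{1/2}$, and $\bar M_k=\E[\omega_kM_k]$. Since $\omega_k\ge\rho$,
\begin{equation}\label{eq:sum}
\E e_k\le(\bar M_k+\bar Z_k)/\rho .
\end{equation}

\emph{Step 3: the first process.} By~\eqref{eq:weights} and $\omega_k\le1$, in all three cases
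\[
\omega_kM_k\le\bar\rho\,\omega_{k-1}M_{k-1}+\Delta+\beta\|\bze_k\|+\beta\|\bxi_k\|\mathbf{1}_{\{\ell_{k-1}>0\}} .
\]
The event $\{\ell_{k-1}>0\}$ belongs to $\mathcal{F}_{k-1}$. Hence \eqref{eq:moments} and~\eqref{eq:suspended} yield
\begin{equation}\label{eq:M}
\bar M_k\le\bar\rho\,\bar M_{k-1}+\Delta+\beta a+2\beta b/N .
\end{equation}

\emph{Step 4: the second process.} Write $\w_k=\|\w_k\|\uu_k$, with an $\mathcal{F}_{k-1}$-measurable unit vector $\uu_k$. In the third case of Step 2 we have $\|\bnu_k\|\le T$, and so $\|\bxi_k\|\le T+\|\bph_k\|$. Expanding the square gives
\[
W_k^2\le\rho^2W_{k-1}^2+2\beta\rho\,W_{k-1}[\uu_k^\transp\bxi_k]_-+\beta^2\|\bxi_k\|(T+\|\bph_k\|).
\]
Multiply by $\omega_k^2$ and use~\eqref{eq:weights} to obtain
\[
Z_k^2\le\bar\rho^{\,2}Z_{k-1}^2+2\beta\bar\rho\,Z_{k-1}[\uu_k^\transp\bxi_k]_-+\beta^2\|\bxi_k\|(T+\|\bph_k\|).
\]
In the other two cases $Z_k\le\bar\rho Z_{k-1}$, so the last inequality holds there as well. Condition on $\mathcal{F}_{k-1}$, and use~\eqref{eq:moments} together with $\E Z_{k-1}\le\bar Z_{k-1}$. This gives
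\begin{equation}\label{eq:Z}
\bar Z_k^2\le(\bar\rho\,\bar Z_{k-1}+\beta b)^2+2\beta^2b\,(T+S).
\end{equation}
Let $U=\beta b/(1-\bar\rho)$ and $V=\beta(T+S)$. If $\bar Z_{k-1}\le U+V$, then
\[
\bar Z_k^2\le(U+\bar\rho V)^2+2(1-\bar\rho)UV=U^2+2UV+\bar\rho^{\,2}V^2\le(U+V)^2 .
\]
Since $\bar Z_0=0$, we conclude that $\bar Z_k\le U+V$ for all $k$.

\emph{Step 5: conclusion.} Combine this with~\eqref{eq:sum} and~\eqref{eq:M}, and use $a+b=\Gamma_\star$:
\[
\AsE\le\frac1\rho\Big[\frac{\Delta+\beta\,\Gamma_\star(1+2/N)}{1-\bar\rho}+V\Big].
\]
The choices of $T$ and $\beta$ give $V\le2\beta N^2S\le\Gamma_\star/(\mu N)$. With $t=1/N$, the bounds~\eqref{eq:rho} lead to
\[
\AsE\le(1+t)\big[(1+t)(1+2t)+t\big]\frac{\Gamma_\star}{\mu}+(1+t)^2\frac{\Delta}{\beta\mu}.
\]
The first coefficient equals $1+5t+6t^2+2t^3\le1+13t$. Also $(1+t)^2\le4$ and $1/(\beta\mu)=\kappa+2N^3S/\Gamma_\star$. This proves~\eqref{eq:main}.

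\medskip\noindent
{\bf Part (iii).} Every sample is accepted. Lemma~\ref{lem:step} with $M=e_{k-1}$ and $W=0$ gives
\[
\E e_k\le\rho(\E e_{k-1}+\Delta)+\beta\|(\I-\K')\Q\|+\beta\|\K'\R\| .
\]
Since $\beta/(1-\rho)=1/\mu$ and $\rho/(1-\rho)=(\kappa-1)/2$, we obtain~\eqref{eq:ungated}.

The last assertions of the theorem follow from (i) and (ii) with $N=\lceil\Delta^{-1/4}\rceil$, or from (i) and (iii) with $\K'=\K$ when $\lambda=1$ or $\Gamma_\star=0$. \qed

\subsection{Proof of Corollary~\ref{cor:scalar}}

\emph{Lower bounds.} We may assume $\tau,\sigma>0$. Apply Lemma~\ref{lem:hide} with $p=1$, $\Pj=\I$, $\Q=\tau\I$, $\R=\sigma\I$, and $D=1$. Choose $\bb_1$ of norm $\min\{\tau,c_\star\sigma\}$, and put $\q_1=\bb_1/\tau$ and $\rr_1=\bb_1/(c_\star\sigma)$. The resulting instances satisfy~\eqref{eq:scalar}. Taking $\lambda=1$ gives the first lower bound. Taking $\lambda=0$ gives the second, with independent samples.

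\emph{The upper bounds $\tau/\mu$ and $\sigma/\mu$.} Let $T=\infty$, $\K=\mathbf{0}$, and $\beta<2\mu/L^2$. By Assumption~\ref{as:reg}, the map $\x\mapsto\x-\beta\OJ_k(\x)$ is Lipschitz with constant $\rho'=(1-2\beta\mu+\beta^2L^2)^{1/2}<1$. Hence
\[
e_k\le\rho'(e_{k-1}+\Delta)+\beta\|\OJ_k(\xs_k)-\nabla F_k(\xs_k)\|,
\]
and $\AsE\le(\beta\tau+\Delta)/(1-\rho')$. This tends to $\tau/\mu$ if we let $\Delta\to0$ and then $\beta\to0$. With $\K=\I$, the same argument applied to $\nabla_{\x}f(\cdot;\y_k)$ gives $\sigma/\mu$.

\emph{The upper bound $\sigma/(2\mu)$.} Let the samples be independent and $\sigma>0$. Take $\K=\I$, and choose $T$ and $\beta$ by the formulas of Theorem~\ref{th:main}(ii), with $\sigma/2$ in place of $\Gamma_\star$ and $S=\tau+19\kappa\sigma$. Suppose that $\Delta\le\beta\sigma$. We have $\bze_k=\mathbf{0}$, and independence gives $\E_{k-1}\bxi_k=\mathbf{0}$ and $\E_{k-1}\|\bxi_k\|\le\sigma$. So the first three bounds in~\eqref{eq:moments} hold with $a=0$ and $b=\sigma/2$.

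We now verify the fourth bound for large $k$. Lemma~\ref{lem:step} with $W=0$ and~\eqref{eq:weights} give $\omega_ke_k\le\bar\rho\,\omega_{k-1}e_{k-1}+\Delta+\beta\|\bxi_k\|$. By~\eqref{eq:rho},
\[
\limsup_k\E e_k\le\frac{4(\Delta+\beta\sigma)}{\beta\mu}\le\frac{8\sigma}{\mu}.
\]
Since $\Delta<\sigma/\mu$ and $\OJ_k-\nabla F_k$ is $2L$-Lipschitz, for all large $k$ we have
\[
\E\|\bph_k\|\le\tau+2L(\E e_{k-1}+\Delta)\le\tau+18\kappa\sigma\le S-\sigma .
\]
Thus~\eqref{eq:moments} holds for all $k\ge k_0-N$, for some $k_0$. Start Step 2 of Section~\ref{ap:main} at time $k_0$, with the integrable value $M_{k_0}=e_{k_0}$ and with $W_{k_0}=0$. Steps 3--5 then give~\eqref{eq:main} with $\sigma/2$ in place of $\Gamma_\star$. Let $\Delta\to0$ and then $N\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:limits}}

{\bf Part (a).} Let $\vv_1$ and $\vv_2$ be unit left singular vectors of $\Q$ and $\R$ for their largest singular values, with signs chosen so that $\vv_1^\transp\vv_2\ge0$. The unit vector $\vv$ along $\vv_1+\vv_2$ satisfies $\vv^\transp\vv_j\ge1/\sqrt2$ for $j=1,2$. Therefore
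\[
t:=\min\{\|\Q^\transp\vv\|,c_\star\|\R^\transp\vv\|\}\ge\min\{\|\Q\|,c_\star\|\R\|\}/\sqrt2 .
\]
There are $\q$ and $\rr$ in the unit ball with $\vv^\transp\Q\q=c_\star\vv^\transp\R\rr=t$. Let $g$ be the indicator function of the line $\reals\vv$, and let $\Pj=\vv\vv^\transp$. On the instances~\eqref{eq:quad}, the two maps available to the filter are
\[
\x\mapsto(1-\alpha\mu)\Pj\x+\alpha\Pj\z,\qquad\x\mapsto(1-\beta\mu)\Pj\x+\beta\Pj\y_k .
\]
So Lemma~\ref{lem:hide} applies with $D=1$ and $\bb_1=t\vv$.

\medskip\noindent
{\bf Part (b).} Write $\mu\x_k=\bm{a}_k+\A_k\z+\sum_{j\le k}\Cm_{kj}\y_j$, and put $\K_k=\sum_{j\le k}\Cm_{kj}$. Let the worst-case error over instances with independent samples be $H/\mu$, with $H<\infty$. The error-free instances $\z=\y_j=\pm\bth$ give $\limsup_k\|(\A_k+\K_k-\I)\bth\|\le H$ for every $\bth$. Scaling $\bth$ shows that $\A_k+\K_k\to\I$.

Fix unit vectors $\q$ and $\rr$. For each sign $s$, consider the instance
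\[
\z=s\,\frac{B_0}{\epsilon_0}\,\Q\q,\qquad\y_j=\frac s2\Big(1-\frac{B_j}{\epsilon_j}\Big)\R\rr .
\]
It has independent samples and $\xs_k=\mathbf{0}$, and it satisfies Assumption~\ref{as:err} with $p=1$ and any $\lambda$. Averaging over $s$ removes $\bm{a}_k$, because $\|\bm{a}_k+\uu\|+\|\bm{a}_k-\uu\|\ge2\|\uu\|$. Among $B_0,\dots,B_k$, all vanish with probability at least $1-2\delta$, and only $B_j$ is nonzero with probability at least $(1-2\delta)\epsilon_j$. These events are disjoint. With $\w=\frac12\K_k\R\rr$, the average of $\mu\E\|\x_k\|$ over the two signs is therefore at least $1-2\delta$ times
\[
\|\w\|+\|\epsilon_0\w+\A_k\Q\q\|+\sum_{j=1}^k\big\|\epsilon_j\w-\tfrac12\Cm_{kj}\R\rr\big\|
\ \ge\ \|\A_k\Q\q\|+(2-2\delta)\|\w\| .
\]
Here we used $\sum_{j\ge0}\epsilon_j=2\delta$ and $\frac12\sum_j\|\Cm_{kj}\R\rr\|\ge\|\w\|$. Taking the upper limit in $k$ and then letting $\delta\to0$, we get
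\[
\limsup_k\big(\|\A_k\Q\q\|+\|\K_k\R\rr\|\big)\le H\qquad\text{for all unit }\q,\rr .
\]
In particular, the sequence $(\A_k\Q,\K_k\R)$ is bounded. Let $(\X,\Y)$ be one of its limit points. The last display gives $\|\X\|+\|\Y\|\le H$. On the other hand, $\A_k\Q-(\I-\K_k)\Q\to\mathbf{0}$, so $\|\X\|+\|\Y\|\ge\Gamma(1)$. \qed

\subsection{Proof of Theorem~\ref{th:p}}

\emph{Upper bound.} For $p\in[1,2]$, concavity and the parallelogram law give
\[
\tfrac12\big(\|\w+\uu\|^p+\|\w-\uu\|^p\big)\le(\|\w\|^2+\|\uu\|^2)^{p/2}\le\|\w\|^p+\|\uu\|^p .
\]
If $\w$ is fixed and $\uu$ is centered, then $\E\|\w+\uu\|^p\ge\|\w\|^p$ by Jensen's inequality. This yields the inequality of von Bahr and Esseen~\cite{vBE},
\begin{equation}\label{eq:vbe}
\E\|\w-\uu\|^p\le\|\w\|^p+2\,\E\|\uu\|^p .
\end{equation}
Let $\bar{\bxi}_k=\E_{k-1}\bxi_k$. Then $\|\bar{\bxi}_k\|\le\lambda\|\K\R\|$ and $\E_{k-1}\|\bxi_k-\bar{\bxi}_k\|^p\le(2\|\K\R\|)^p$. Starting from $M_0=e_0$ and $W_0=0$, define
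\[
M_k=\rho(M_{k-1}+\Delta)+\beta\|\bze_k\|+\beta\|\bar{\bxi}_k\|,\qquad W_k=\|\w_k-\beta(\bxi_k-\bar{\bxi}_k)\|,
\]
with $\w_k$ from Lemma~\ref{lem:step}. Every sample is accepted, so $e_k\le M_k+W_k$. Applying~\eqref{eq:vbe} conditionally on $\mathcal{F}_{k-1}$ gives $\E W_k^p\le\rho\,\E W_{k-1}^p+2(2\beta\|\K\R\|)^p$. With $\eta=\beta\mu$, we obtain
\begin{equation}\label{eq:pbounds}
\E W_k\le\frac{4\eta^{1-1/p}\|\K\R\|}{\mu},\qquad
\limsup_k\E M_k\le\frac{\|(\I-\K)\Q\|+\lambda\|\K\R\|}{\mu}+\Big(\frac1\eta-1\Big)\Delta .
\end{equation}
For the stated step size, $\eta\le1/m$ and $1/\eta-1=\max\{m-1,(\kappa-1)/2\}$. With the stated gain, it follows that
\[
\AsE\le\frac{\Gamma(\lambda+4m^{1/p-1})}{\mu}+(m-1)\Delta+\frac{\kappa-1}{2}\Delta .
\]
Now~\eqref{eq:subadd} gives the upper bound in~\eqref{eq:thp}. Since $\Gamma(c)\le c\|\R\|$, we also have $\mathcal{R}_p(\Delta)\to0$ as $\Delta\to0$.

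\emph{Lower bounds.} The proof of Theorem~\ref{th:main}(i) applies with $c_\star=\lambda$ and gives $\mathcal{E}_p(\Delta)\ge\Gamma(\lambda)/\mu$.

For the other bound, write $\Gamma_m=\Gamma(m^{1/p-1})$, and let $m$ now be the least positive integer with $\Gamma_m\le\mu m\Delta$. If $m\ge2$, then $\mu(m-1)\Delta<\Gamma_{m-1}\le\sqrt2\,\Gamma_m$ by~\eqref{eq:subadd}. In all cases,
\begin{equation}\label{eq:RGamma}
\mathcal{R}_p(\Delta)\le(1+\sqrt2)\,\Gamma_m/\mu .
\end{equation}
We may thus assume $\Gamma_m>0$. In Lemma~\ref{lem:dual} with $c=m^{1/p-1}$, some index satisfies $\|\bb_i\|\ge\frac12\Gamma_m(\|\q_i\|+\|\rr_i\|)$. After scaling, we have
\[
\bb=\Q\q=m^{1/p-1}\R\rr,\qquad\|\q\|,\|\rr\|\le1,\qquad\|\bb\|=\Gamma_m/2 .
\]
Take~\eqref{eq:quad} with $g=0$ and $\z=\mathbf{0}$. Given signs $s_0,s_1,\dots$, for $k=2mj+i$ with $1\le i\le2m$ set
\[
\bth_k=\frac{s_j}{2}\Big(1-\frac{|i-m|}{m}\Big)\bb,\qquad\y_k=2m\,B'_k\,\bth_k ,
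\]
where the $B'_k$ are independent Bernoulli variables with mean $1/(2m)$. Then $\xs_k=\bth_k/\mu$, which moves by $\|\bb\|/(2m\mu)\le\Delta$ per step. The prediction error is $\bth_k$, so Assumption~\ref{as:err}(a) holds. The sample error is $(1-2mB'_k)\bth_k$. It is centered, and
\[
\E|1-2mB'_k|^p\le1+(2m)^{p-1}\le2^pm^{p-1},
\]
so Assumption~\ref{as:err}(b) holds too.

Fix a filter and the signs $s_0,\dots,s_{j-1}$, and let $k=2mj+m$. With probability at least $\frac12$, we have $B'_{2mj+1}=\dots=B'_k=0$. On this event, the observations up to time $k$ do not depend on $s_j$, while the two possible optimizers are $\|\bb\|/\mu$ apart. So one value of $s_j$ gives $\E\|\x_k-\xs_k\|\ge\|\bb\|/(4\mu)=\Gamma_m/(8\mu)$. By causality, later signs do not affect this expectation. Choosing the signs one after the other produces an instance with $\AsE\ge\Gamma_m/(8\mu)$. The claim follows from~\eqref{eq:RGamma} and $8(1+\sqrt2)<20$. \qed

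\subsection{Proof of Theorem~\ref{th:lpv}}

The lower bound follows from Theorems~\ref{th:main} and~\ref{th:p}, applied to constant sequences $\vartheta_k$.

For the upper bound, fix $\bar\Gamma>\sup_\vartheta\Gamma_\vartheta(c_\star)$. A gain that is optimal at $\vartheta$ has cost below $\bar\Gamma$ in a neighborhood of $\vartheta$. By compactness, there is a rule $\vartheta\mapsto\K(\vartheta)$ with finitely many values such that, writing $\K_k=\K(\vartheta_k)$,
\[
a_k+b_k\le\bar\Gamma,\qquad a_k:=\|(\I-\K_k)\Q(\vartheta_k)\|,\qquad b_k:=c_\star\|\K_k\R(\vartheta_k)\| .
\]
Let $S\ge\bar\Gamma$ be an upper bound for $\|\K(\vartheta)\Q(\vartheta)\|+\|\K(\vartheta)\R(\vartheta)\|$ on $[0,1]$. Lemma~\ref{lem:step} concerns a single step, so it remains valid for a time-varying gain.

If $p>1$, take $T=\infty$. The recursions that lead to~\eqref{eq:pbounds} give
\[
\AsE\le\bar\Gamma/\mu+4(\beta\mu)^{1-1/p}S/\mu+\Delta/(\beta\mu).
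\]
Let $\Delta\to0$ and then $\beta\to0$.

If $p=1$, take $T=N^2S$ and $\beta\le1/((N+1)L)$. Then~\eqref{eq:rho}--\eqref{eq:Z} hold with $(a_k,b_k)$ in place of $(a,b)$. Define $U_0=0$, $U_k=\bar\rho\,U_{k-1}+\beta b_k$, and $V'=\beta\,[2S(T+S)/(1-\bar\rho)]^{1/2}$. If $\bar Z_{k-1}\le U_{k-1}+V'$, then~\eqref{eq:Z} gives
\[
\bar Z_k^2\le(U_k+\bar\rho V')^2+(1-\bar\rho)V'^2\le(U_k+V')^2 .
\]
Hence $\bar Z_k\le U_k+V'$ for all $k$. By~\eqref{eq:M},
\[
\bar M_k+U_k\le\bar\rho\,(\bar M_{k-1}+U_{k-1})+\Delta+\beta\,\bar\Gamma(1+2/N).
\]
Together with~\eqref{eq:rho} and~\eqref{eq:sum}, this yields
\[
\AsE\le\Big(1+\frac1N\Big)^2\Big[\Big(1+\frac2N\Big)\frac{\bar\Gamma}{\mu}+\frac{\Delta}{\beta\mu}\Big]+2V' .
\]
For fixed $N$ we have $V'=O(\sqrt\beta)$. Let $\Delta\to0$, then $\beta\to0$, and then $N\to\infty$.

In both cases the floor is at most $\bar\Gamma/\mu$. It remains to let $\bar\Gamma$ decrease to $\sup_\vartheta\Gamma_\vartheta(c_\star)$. \qed

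\end{document}
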